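# A short proof that states with few fermionic non-Gaussian gates are efficiently learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mele and Herasymenko showed that an $n$-mode state prepared by Gaussian gates and $t$ local non-Gaussian gates can be learned from single copies in time $\mathrm{poly}(n,2^t)$. Their proof combines a compression theorem, obtained by rewriting the circuit, with a separate perturbative analysis of the learner. Here we derive both results from two short lemmas about the linear combinations of Majorana operators that annihilate the state. The first is a dimension count. The second is a trace inequality, which yields the learning guarantee and, at zero statistical error, the compression theorem. The original sample bound is recovered using only individual Pauli measurements in the first stage of the algorithm. An optional refinement lowers the cost of that stage from $\tilde{\mathcal O}(n^5/\varepsilon^4)$ to $\tilde{\mathcal O}(n^3t/\varepsilon^4+n^3/\varepsilon^2)$ copies, where $\varepsilon$ is the error in trace distance.

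## Introduction

Tomography of a large quantum system is feasible only when its state has some structure. Fermionic Gaussian states are a standard example, since their two-point correlations determine them [1, 2]. A single non-Gaussian gate can destroy this property. Nevertheless, Mele and Herasymenko [3] proved that logarithmically many such gates still allow polynomial-time learning. They showed that a Gaussian unitary moves all the non-Gaussianity onto a few qubits, and that a suitable unitary can be found from measured correlations. Analogous results now exist for bosonic states [4] and fermionic unitaries [5].

The proof in Ref. [3] has two separate parts. For compression, it conjugates each non-Gaussian gate through the circuit and inserts an auxiliary Gaussian unitary that fixes the vacuum. This unitary is built by identifying vacuum-preserving Gaussian operations with orthogonal symplectic matrices, and those with $\mathrm U(n)$. For learning, it determines the spectrum of the correlation matrix and then applies Weyl's perturbation theorem and the quantum union bound. The stated $n^5$ scaling also needs a partition of the observables into commuting families, without which that analysis gives $n^6$. This suggests a question:

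> *Can one elementary argument give both compression and learning?*

We give such an argument, using none of the tools just listed. The vacuum has $n$ independent linear annihilators, and a gate on $\kappa$ Majorana operators removes at most $\kappa$ of them (Lemma 3). The learner minimizes an empirical particle number, so it does at least as well on its data as the surviving annihilators do (Lemma 4). These two observations prove the compression and learning theorems of Ref. [3] in full, including the explicit sample bound (Theorems 3, 4 and 44 there).

The algorithm is that of Ref. [3], and our ingredients have precedents. Annihilator spaces go back to Cartan's theory of spinors; see Ref. [6] for the non-Gaussian case. The closest work to Lemma 3 is by Turkeshi, Sierant and Tarabunga [7]. They identify unit normal eigenvalues with linear annihilators, and count these to show that post-selected occupation measurements cannot increase the Gaussian nullity. We apply the same kind of count to non-Gaussian gates, following the gate-by-gate induction known for the stabilizer dimension [8]. Lemma 4 combines the particle-number fidelity witness of Ref. [9] with the basic inequality of principal component analysis [10, Proposition 2.2]. Our contribution is the short route through these ideas, each of which is proved below in the form we need.

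### Preliminaries

On $n$ qubits, set $\gamma_{2k-1}=Z_1\cdots Z_{k-1}X_k$ and $\gamma_{2k}=Z_1\cdots Z_{k-1}Y_k$. These Majorana operators are Hermitian, square to $I$, and anticommute pairwise. For $v\in\mathbb C^{2n}$ and $k\in[n]$, define
$$
a(v):=\frac1{\sqrt2}\sum_{j=1}^{2n}v_j\gamma_j,\qquad u_k:=\frac{e_{2k-1}+ie_{2k}}{\sqrt2},
$$
where $e_1,\dots,e_{2n}$ is the standard basis. Then $a(u_k)=Z_1\cdots Z_{k-1}|0\rangle\langle1|_k$, so $\|a(u_k)|\psi\rangle\|^2$ is the probability that qubit $k$ of $|\psi\rangle$ reads $1$.

Each $O\in\mathrm O(2n)$ defines a Gaussian unitary $G_O$ through $G_O^\dagger\gamma_jG_O=\sum_kO_{jk}\gamma_k$, or equivalently
$$
G_O^\dagger\,a(Ov)\,G_O=a(v).\tag{1}
$$
A circuit of $\mathcal O(n^2)$ gates for $G_O$ can be found in time $\mathcal O(n^3)$ [11].

The correlation matrix $C$ of $|\psi\rangle$ is the real antisymmetric matrix with entries $C_{jk}=-i\langle\psi|\gamma_j\gamma_k|\psi\rangle$ for $j\ne k$. The matrix $M:=(I+iC)/2$ has entries $\frac12\langle\psi|\gamma_j\gamma_k|\psi\rangle$, so
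$$
v^\dagger Mv=\|a(v)|\psi\rangle\|^2.\tag{2}
$$
Hence $M\ge0$, and its kernel is the *annihilator space*
$$
K(\psi):=\{v\in\mathbb C^{2n}:a(v)|\psi\rangle=0\}.
$$

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Projectors are orthogonal and logarithms are natural. The trace distance between pure states is $d_{\rm tr}(\psi,\phi)=\sqrt{1-|\langle\psi|\phi\rangle|^2}$. We use three textbook facts.

*Normal form.* In time $\mathcal O(n^3)$, any real antisymmetric $2n\times 2n$ matrix $\hat C$ can be written as
$$
\hat C=\hat O\bigoplus_{k=1}^n\begin{pmatrix}0&\lambda_k\\-\lambda_k&0\end{pmatrix}\hat O^T,\qquad \hat O\in\mathrm O(2n),\quad 0\le\lambda_1\le\dots\le\lambda_n.\tag{3}
$$
By direct multiplication, the vectors $\hat Ou_k$ and their complex conjugates form an orthonormal eigenbasis of $(I+i\hat C)/2$. Their eigenvalues are $(1-\lambda_k)/2$ and $(1+\lambda_k)/2$, respectively.

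*Ky Fan's principle.* For Hermitian $A$, a projector onto $r$ lowest eigenvectors minimizes $\operatorname{Tr}(PA)$ among projectors $P$ of rank $r$. Indeed, this trace is a sum of the eigenvalues of $A$ with weights in $[0,1]$ that add up to $r$.

*Hoeffding's inequality.* The average of $m$ independent variables with values in an interval of length $\ell$ exceeds its mean by $\alpha$ or more with probability at most $e^{-2m\alpha^2/\ell^2}$. The same bound holds for the lower tail.

### Structure of $t$-doped Gaussian states

We consider the two classes of states introduced in Ref. [3].

**Definition 1 (Doped state).** A state is *$(t,\kappa)$-doped* if it equals $G_tW_t\cdots G_1W_1G_0|0^n\rangle$, where each $G_i$ is Gaussian and each unitary $W_i$ is a polynomial in at most $\kappa$ of the Majorana operators.

This covers every gate whose Hamiltonian involves at most $\kappa$ Majorana operators, whether or not it preserves parity. A nearest-neighbour SWAP has $\kappa=4$.

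**Definition 2 (Compressible state).** For $0\le t\le n$, a state is *$t$-compressible* if it equals $G(|\phi\rangle\otimes|0^{n-t}\rangle)$ for some Gaussian $G$ and some $t$-qubit state $|\phi\rangle$.

States of both kinds have many annihilators.

**Lemma 3 (Counting annihilators).** *If $|\psi\rangle$ is $t$-compressible, then $\dim K(\psi)\ge n-t$. If $|\psi\rangle$ is $(t,\kappa)$-doped, then $\dim K(\psi)\ge n-\kappa t$.*

*Proof.* By Eq. (1), Gaussian unitaries preserve $\dim K$. The operators $a(u_k)$ with $k>t$ annihilate $|\phi\rangle\otimes|0^{n-t}\rangle$. This proves the first claim, and shows that $\dim K(0^n)\ge n$.

Now let $W$ be a polynomial in $\{\gamma_j\}_{j\in S}$ with $|S|\le\kappa$, and let $W'$ be the same polynomial in $\{-\gamma_j\}_{j\in S}$. If $v$ vanishes on $S$, anticommutation gives $a(v)W=W'a(v)$. Therefore, for every state $|\chi\rangle$,
$$
K(W\chi)\supseteq\{v\in K(\chi):v_j=0\text{ for all }j\in S\}.
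$$
These are at most $\kappa$ linear conditions, so each $W_i$ lowers $\dim K$ by at most $\kappa$. ∎

Next we show that any approximation of the correlation matrix approximately compresses such a state.

**Lemma 4 (Compression from approximate correlations).** *Let $|\psi\rangle$ have correlation matrix $C$ and satisfy $\dim K(\psi)\ge n-t$, where $0\le t\le n$. Let $\hat C$ be any real antisymmetric matrix, with $\hat O$ as in Eq. (3). Let $q$ be the probability that the last $n-t$ qubits of $G_{\hat O}^\dagger|\psi\rangle$ do not all read $0$. Then*
$$
q\le\sqrt{n/2}\;\|C-\hat C\|_2.
$$

*Proof.* Let $\hat P$ project onto the span of $\{\hat Ou_k\}_{k>t}$. The ordinary union bound and Eqs. (1) and (2) give
$$
q\le\sum_{k>t}\|a(u_k)G_{\hat O}^\dagger|\psi\rangle\|^2=\sum_{k>t}\|a(\hat Ou_k)|\psi\rangle\|^2=\operatorname{Tr}(\hat PM).\tag{4}
$$
Let $P$ project onto an $(n-t)$-dimensional subspace of $K(\psi)$, so that $\operatorname{Tr}(PM)=0$. Since $\hat P$ projects onto $n-t$ lowest eigenvectors of $\hat M:=(I+i\hat C)/2$, we have $\operatorname{Tr}(\hat P\hat M)\le\operatorname{Tr}(P\hat M)$. These two relations and Cauchy–Schwarz yield
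$$
\operatorname{Tr}(\hat PM)\le\operatorname{Tr}\big[(\hat P-P)(M-\hat M)\big]\le\|\hat P-P\|_2\,\|M-\hat M\|_2.\tag{5}
$$
Finally, $\|\hat P-P\|_2^2=2(n-t)-2\operatorname{Tr}(\hat PP)\le2n$ and $\|M-\hat M\|_2=\frac12\|C-\hat C\|_2$. ∎

**Theorem 5 (Compression).** *For $\kappa t\le n$, every $(t,\kappa)$-doped state is $\kappa t$-compressible.*

*Proof.* By Lemma 3, we may apply Lemma 4 with $\kappa t$ in place of $t$. Taking $\hat C=C$ gives $q=0$, which means that $G_{\hat O}^\dagger|\psi\rangle=|\phi\rangle\otimes|0^{n-\kappa t}\rangle$ for some $|\phi\rangle$. ∎

### Learning algorithm

Fix any single-copy tomography routine for pure $t$-qubit states that returns a pure state within trace distance $\varepsilon/2$, except with probability $\delta/3$. Denote its number of copies by $N_{\rm tom}$ and its running time by $T_{\rm tom}$. Ref. [3] uses the routine of Ref. [12]. For completeness, Supplementary Material I derives from Eq. (5) a routine for which both costs are $\mathrm{poly}(2^t,1/\varepsilon,\log(1/\delta))$.

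> **Algorithm 1: Learning a $t$-compressible state** (after Ref. [3])
>
> **Input:** $t$, $\varepsilon$, $\delta$, and copies of $|\psi\rangle$.
>
> 1. For each $j<k$, measure the Pauli observable $-i\gamma_j\gamma_k$ on $m:=\lceil64n^3\varepsilon^{-4}\log(12n^2/\delta)\rceil$ copies. Let $\hat C$ be the antisymmetric matrix of averages.
> 2. Compute $\hat O$ as in Eq. (3).
> 3. On each of $R:=\lceil2N_{\rm tom}+8\log(3/\delta)\rceil$ fresh copies, apply $G_{\hat O}^\dagger$ and measure the last $n-t$ qubits. Accept the copy if they all read $0$.
> 4. Pass the first $t$ qubits of each accepted copy to the tomography routine, until it has received $N_{\rm tom}$ copies. Call its output $|\hat\phi\rangle$. If too few copies are accepted, report failure.
>
> **Output:** $\hat O$ and $|\hat\phi\rangle$, describing $|\hat\psi\rangle:=G_{\hat O}(|\hat\phi\rangle\otimes|0^{n-t}\rangle)$.

**Theorem 6 (Learning guarantees).** *Let $|\psi\rangle$ be $t$-compressible and let $\varepsilon,\delta\in(0,1]$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies $d_{\rm tr}(\hat\psi,\psi)\le\varepsilon$. The algorithm measures at most*
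$$
\frac{128n^5}{\varepsilon^4}\log\frac{12n^2}{\delta}+2N_{\rm tom}+9\log\frac3\delta\tag{6}
$$
*copies, one at a time. Besides $\mathcal O(n^2)$ operations per copy, it takes time $\mathcal O(n^3)+T_{\rm tom}$.*

*Proof.* Set $\alpha:=\varepsilon^2/\sqrt{32n^3}$. By Hoeffding's inequality, each of the $n(2n-1)$ averages errs by more than $\alpha$ with probability at most $2e^{-m\alpha^2/2}\le\delta/(6n^2)$. So, except with probability $\delta/3$, we have $\|C-\hat C\|_2\le2n\alpha$. Fix such a $\hat C$. Lemmas 3 and 4 give
$$
q\le\sqrt{2n^3}\,\alpha=\varepsilon^2/4.
$$

Each copy in step 3 is therefore accepted independently with probability at least $3/4$. By Hoeffding's inequality, at least $R/2\ge N_{\rm tom}$ copies are accepted, except with probability $e^{-R/8}\le\delta/3$. Every accepted copy carries the same pure state $|\phi\rangle$, defined by
$$
\sqrt{1-q}\,|\phi\rangle=(I\otimes\langle0^{n-t}|)\,G_{\hat O}^\dagger|\psi\rangle.
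$$
Except with a further probability $\delta/3$, tomography achieves $d_{\rm tr}(\hat\phi,\phi)\le\varepsilon/2$. In that case
$$
|\langle\hat\psi|\psi\rangle|^2=(1-q)\,|\langle\hat\phi|\phi\rangle|^2\ge(1-\varepsilon^2/4)^2\ge1-\varepsilon^2.
$$
The number of copies is $n(2n-1)m+R$, which is at most (6). Computing $\hat O$ and its circuit takes time $\mathcal O(n^3)$. ∎

By Theorem 5, running the algorithm with $\min(\kappa t,n)$ in place of $t$ learns every $(t,\kappa)$-doped state. The time and number of copies are $\mathrm{poly}(n,2^{\kappa t},1/\varepsilon,\log(1/\delta))$.

The bound in Ref. [3] is (6) with $256$ and $24$ in place of $128$ and $9$. Our proof also applies to the exact algorithm stated there, which measures commuting observables jointly. We used only that each entry of $\hat C$ averages at least $m$ independent outcomes and that step 3 has at least $R$ rounds. Independence between different entries was not needed.

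### Conclusions

Compression and learning of doped Gaussian states are the exact and the noisy case of one inequality, Lemma 4. Its only hypothesis is that the state has many linear annihilators, and this follows by counting linear conditions. The Supplementary Material gives a tomography routine and two further consequences of Eq. (5): a smaller sample bound and an extension to noisy states. Ref. [3] also contains results on doped unitaries, circuit complexity, property testing and cryptographic hardness, which we have not revisited.

## Supplementary Material

### I. Tomography of the remaining qubits

**Lemma 7 (Pure-state tomography).** *For $\eta,\delta'\in(0,1]$, a pure $t$-qubit state $|\phi\rangle$ can be learned to trace distance $\eta$, with failure probability at most $\delta'$, from $\mathcal O(8^t\eta^{-2}\log(2\cdot4^t/\delta'))$ single-copy Pauli measurements. The output is pure, and the time is polynomial in this number.*

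*Proof.* Let $\sigma=|\phi\rangle\langle\phi|$. By Hoeffding's inequality and the union bound, the stated number of copies gives, except with probability $\delta'$, estimates $x_Q$ of all $4^t$ Pauli expectations $\operatorname{Tr}(Q\sigma)$ to accuracy $\eta/\sqrt{2^{t+1}}$. By orthogonality of the Pauli operators, $\hat\sigma:=2^{-t}\sum_Qx_QQ$ then satisfies $\|\sigma-\hat\sigma\|_2\le\eta/\sqrt2$.

Output a top eigenvector $|\hat\phi\rangle$ of $\hat\sigma$, and set $d:=d_{\rm tr}(\hat\phi,\phi)$. The derivation of Eq. (5) applies to $M=I-\sigma$, $\hat M=I-\hat\sigma$, $P=\sigma$ and $\hat P=|\hat\phi\rangle\langle\hat\phi|$. It gives $d^2\le\sqrt2\,d\,\|\sigma-\hat\sigma\|_2$, so $d\le\eta$. ∎

### II. Improved sample complexity

**Proposition 8 (Fewer copies).** *The accuracy guarantee of Theorem 6 also holds with $m=\lceil16n^2(4t+\varepsilon^2)\varepsilon^{-4}\log(12n^2/\delta)\rceil$. If commuting observables are measured jointly, step 1 then uses at most*
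$$
32n^3\left(\frac{4t}{\varepsilon^4}+\frac1{\varepsilon^2}\right)\log\frac{12n^2}{\delta}
$$
*copies.*

*Proof.* Use the notation of Lemma 4, and set $L:=\operatorname{Tr}(\hat PM)\ge q$. The matrix $I-M$ is the complex conjugate of $M$, so $0\le M\le I$. Since $MP=0$, the matrix $D:=I-P-M$ is positive semidefinite. Its trace is $2n-(n-t)-n=t$. Hence
$$
\|\hat P-P\|_2^2=2\operatorname{Tr}[\hat P(I-P)]=2L+2\operatorname{Tr}(\hat PD)\le2(L+t).
$$
With the new $m$, except with probability $\delta/3$, every entry of $\hat C$ errs by at most $\alpha$, where $\alpha^2=\varepsilon^4/(8n^2(4t+\varepsilon^2))$. If $L>0$, Eq. (5) then gives
$$
\frac{L^2}{L+t}\le\frac12\|C-\hat C\|_2^2\le2n^2\alpha^2=\frac{(\varepsilon^2/4)^2}{\varepsilon^2/4+t}.
$$
The left side is strictly increasing in $L$, so $q\le L\le\varepsilon^2/4$. The rest of the proof of Theorem 6 is unchanged.

The edges of the complete graph on $[2n]$ split into $2n-1$ perfect matchings. The observables $-i\gamma_j\gamma_k$ of one matching can be measured on the same copy, because a Gaussian unitary permuting the Majorana operators maps them to $Z_1,\dots,Z_n$ [13]. Thus $(2n-1)m$ copies suffice, which is at most the stated number. ∎

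At $t=0$, this recovers the $\tilde{\mathcal O}(n^3/\varepsilon^2)$ scaling that Ref. [2] obtains for pure Gaussian states.

### III. Mixed states and robustness to noise

Let $\rho$ be any $n$-qubit state, and define $C$ and $M$ using expectations in $\rho$. Let $\varepsilon_t\ge0$ be such that $\varepsilon_t^2$ is the sum of the $n-t$ lowest eigenvalues of $M$. As in Lemma 3, $\varepsilon_t=0$ whenever $\rho=G(\sigma\otimes|0^{n-t}\rangle\langle0^{n-t}|)G^\dagger$ with $G$ Gaussian.

**Proposition 9 (Approximately compressible states).** *Suppose that $4\varepsilon_t^2+\varepsilon^2\le1$, and run Algorithm 1 on $\rho$ with a mixed-state tomography routine. With probability at least $1-\delta$, the output is within trace distance $\varepsilon+\varepsilon_t$ of $\rho$.*

*Proof.* Eqs. (2) and (4) hold for a purification of $\rho$. Take $P$ to project onto $n-t$ lowest eigenvectors of $M$. Then Eq. (5) holds with $\operatorname{Tr}(\hat PM)-\varepsilon_t^2$ on its left side. So, except with probability $\delta/3$, we have $q\le\varepsilon_t^2+\varepsilon^2/4\le1/4$, and steps 3 and 4 succeed as before.

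Acceptance moves the purification of $G_{\hat O}^\dagger\rho\,G_{\hat O}$ by trace distance $\sqrt q$. It therefore moves the state itself by at most $\sqrt q\le\varepsilon_t+\varepsilon/2$. Tomography adds at most $\varepsilon/2$. ∎
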